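# Minimax Tracking of Slowly Time-Varying Controllable ARX Behaviors: One Input Versus Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the restricted behavior of a linear time-varying system can be tracked under the noise, drift and excitation assumptions of the GREAT algorithm. We consider controllable ARX systems of fixed dimensions, with small noise and drift, and with sufficiently large data window $T$ and condition number $\kappa$. For drift rate $c$, the drift contributes to the minimax error a term of order $c(\kappa+T\kappa^{1/j})$. With two or more inputs, $j=1$. With one input, $j$ is an explicit integer that grows linearly with the trajectory length. For one parity class of multi-output systems, the upper bound additionally requires $T\ge\kappa^2$. The lower bounds hold for every estimator and are realized by pairs of systems that produce the same data. The upper bound is attained by a linear program. We also construct noise-free single-input data on which GREAT, run with window $T$ and any admissible constant step size, has error at least of order $cT\kappa$. For the dimensions of the airplane model used to demonstrate GREAT, $j=3$.

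## I. Introduction

The trajectories of a linear system over a finite horizon form a subspace, called the restricted behavior [2], [3]. If the system changes with time, this subspace moves, and identification becomes a tracking problem. Sasfi, Padoan, Markovsky and Dörfler [1] address this problem with the GREAT algorithm, which runs Grassmannian gradient descent on a sliding data window. They certify a tube around the estimates under three assumptions: bounded noise, bounded drift, and persistent excitation.

The analysis in [1] applies to arbitrary moving subspaces. As its authors point out, behaviors are special subspaces, but their guarantees do not use this fact. It is therefore natural to ask how small the tube can be when the data do come from a dynamical system. The answer turns out to depend on the number of inputs.

Subsequent work has extended GREAT to flag manifolds [4] and to a min-max cost [5]. The best bound we know under the assumptions of [1] is the classical perturbation estimate for the dominant singular subspace of the window [6], [5, Lemma 4.5]. Its drift term has order $cT\kappa$, where $c$ is the drift rate, $T$ the window length, and $\kappa$ the condition number of the data. Minimax results are known in stochastic settings, for example for time-varying autoregressions [7] and streaming principal component analysis [8].

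Worst-case identification of slowly varying systems has a longer history. Intrinsic errors are studied in [9], [10], where the input can be optimized. Here, the input is arbitrary subject to excitation. The principle that indistinguishable systems determine the optimal error, and that any model consistent with the data is nearly optimal, is standard [11], [12]. Tracking the set of consistent parameters by linear programming is also known [13]. We use both ideas. Our task is to determine the size of that set.

The contributions are as follows. They concern controllable ARX systems, small noise and drift, and large $T$ and $\kappa$. All constants may depend on the dimensions and the parameter set.

1. With several inputs, no estimator improves on the order $cT\kappa$.
2. With one input, the optimal order is $c(\kappa+T\kappa^{1/j})$. For single-input single-output systems of order $k$ and trajectories of length $L+1$, we have $j=\lfloor (L+k)/(2k)\rfloor$. If the number of outputs is even and the lag is odd, our bounds are guaranteed to match only for $T\ge\kappa^2$.
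3. GREAT does not benefit from having one input. On a noise-free example, every critical point of its cost is at distance at least of order $cT\kappa$ from the true behavior.

To our knowledge, the fractional exponent and its dependence on the number of inputs are new.

Section II collects preliminaries, and Section III formulates the problem. Section IV presents the results, Section V illustrates them, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector or matrix, or of the coefficients of a polynomial matrix. The largest absolute entry is $\|\cdot\|_\infty$, and $\sigma_i$ is the $i$-th largest singular value. A scalar polynomial of degree less than $d$ is identified with its coefficient vector in $\mathbb R^d$.

A polynomial matrix $F(z)=\sum_iF_iz^i$ acts on sequences by $(Fw)_t=\sum_iF_iw_{t+i}$. We write $w_{[s,t]}$ for the stacked vector $(w_s,\dots,w_t)$.

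A constant is *structural* if it depends only on the integers $m,p,\ell,L$ and the set $\Theta$ introduced below. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only structural constants. By compactness, $\|fg\|\asymp\|f\|\|g\|$ for scalar polynomials of bounded degree.

### B. Subspaces

Let $P_{\mathbf U}$ be the orthogonal projector onto a subspace $\mathbf U$, and let $P_{\mathbf U}^\perp=I-P_{\mathbf U}$. The chordal metric on $d$-dimensional subspaces is $d_2(\mathbf U,\mathbf V)=\|P_{\mathbf V}^\perp P_{\mathbf U}\|$. For every matrix $W$,

$$\sigma_d(P_{\mathbf U}W)\,d_2(\mathbf U,\mathbf V)\le\|P_{\mathbf V}^\perp P_{\mathbf U}W\|\le\|P_{\mathbf V}^\perp W\|+\|P_{\mathbf U}^\perp W\|.\tag{1}$$

### C. Kernel and image representations

Fix the number of inputs $m\ge1$, the number of outputs $p\ge1$, the lag $\ell\ge1$, and $L\ge\ell$. Write $w_t=(v_t,y_t)\in\mathbb R^{m+p}$, and put

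$$k=p\ell,\qquad d=k+m(L+1),\qquad q=k+\ell .$$

An ARX parameter is a polynomial matrix $R=[-B\ \ A]$. Here $B$ is $p\times m$ of degree at most $\ell$, and $A$ is $p\times p$ with leading term $z^\ell I$. The parameter is *controllable* if $R(\lambda)$ has rank $p$ for all $\lambda\in\mathbb C$. Equivalently, $RZ=I$ for some polynomial matrix $Z$ [2].

Fix a closed box $\Theta$ of controllable parameters, with center $R_\star$ and positive radius. Controllability is an open condition, so every controllable $R_\star$ is the center of such a box.

Let $\mathcal D$ be the linear space of rows of differences of ARX parameters. For $\Delta\in\mathcal D$, the number $(\Delta w)_0$ is a general linear form in the *free coordinates* $(w_0,\dots,w_{\ell-1},v_\ell)$. We write $[\Delta]$ for the $p$-row matrix whose first row is $\Delta$ and whose other rows vanish.

For $\mathbf R=(R^0,\dots,R^{L-\ell})$ with entries in $\Theta$, define

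$$\mathcal T(\mathbf R)\,w_{[0,L]}=\big((R^sw)_s\big)_{s=0}^{L-\ell},\qquad \mathbf B(\mathbf R)=\ker\mathcal T(\mathbf R).$$

If all entries equal $R$, we write $\mathcal T(R)$ and $\mathbf B(R)$. Let $\mathbf U_\star=\mathbf B(R_\star)$. The next three lemmas are quantitative forms of standard facts.

**Lemma 1 (Parameters and subspaces).** *The space $\mathbf B(\mathbf R)$ has dimension $d$, and $\|P^\perp_{\mathbf B(\mathbf R)}u\|\asymp\|\mathcal T(\mathbf R)u\|$ for all $u$. For two tuples $\mathbf R,\tilde{\mathbf R}$,*

$$\|R^0-\tilde R^0\|\lesssim d_2\big(\mathbf B(\mathbf R),\mathbf B(\tilde{\mathbf R})\big)\lesssim\max_s\|R^s-\tilde R^s\|.$$

For $m=1$, let $M_R$ be the column $(\det A,\ \operatorname{adj}(A)B)$, which has degree $k$. For a scalar sequence $\xi$, define

$$\mathcal M_R^N\,\xi_{[0,N+k]}=(M_R\xi)_{[0,N]}.$$

We abbreviate $\mathcal M_R=\mathcal M_R^L$, and use the subscript $\star$ when $R=R_\star$. Note that $d-1=q+L-\ell$ when $m=1$.

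**Lemma 2 (One input).** *Let $m=1$ and $R\in\Theta$.*

1. *For $N\in\{L-1,L\}$, all singular values of the injective map $\mathcal M_R^N$ are $\asymp1$. The range of $\mathcal M_R$ is $\mathbf B(R)$.*
2. *The map $\Delta\mapsto\Delta M_R$ is a bijection from $\mathcal D$ onto the scalar polynomials of degree at most $q$, and $\|\Delta M_R\|\asymp\|\Delta\|$.*

**Lemma 3 (Pulses and perturbations).**

1. *There are linearly independent $\Delta^1,\dots,\Delta^m\in\mathcal D$ and finitely supported solutions $w^1,\dots,w^m$ of $R_\star w=0$ on $\mathbb Z$ with the following properties. The sequence $\Delta^aw^b$ is the unit impulse at time $0$ if $a=b$, and is zero otherwise. The segments $w^b_{[t,t+L]}$, over all $b$ and $t$, span $\mathbf U_\star$.*
2. *Let $w$ be a bounded solution of $R_\star w=0$ on $\mathbb Z$. Let $\Delta_t\in\mathcal D$ satisfy $\|\Delta_t\|\le\rho$, with $\rho$ sufficiently small. Then the equations $((R_\star+[\Delta_t])w')_t=0$ have a solution with $\|w'-w\|_\infty\lesssim\rho\|w\|_\infty$. This solution is $T$-periodic if $w$ and $\Delta_t$ are.*

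## III. Problem setup

### A. Problem formulation

The unknown system is

$$(R_tw)_t=0,\qquad R_t\in\Theta,\quad t\ge0.\tag{2}$$

Equations of this form arise by eliminating the state from an order-$k$ model whose $\ell$-step observability matrices are invertible. Observable single-output models and models with full state measurement are of this kind.

The restricted behavior on $[t,t+L]$ is $\mathbf U_t=\mathbf B(R_t,\dots,R_{t+L-\ell})$. We label samples by their first time instant, which shifts the time index of [1] by $L$. The observed samples $u_t$ form the windows $W_t=[u_{t-T+1}\ \cdots\ u_t]$. The first three assumptions are those of [1], applied to (2).

**Assumption 1.** $u_t=w_{[t,t+L]}+e_t$, where $w$ solves (2) and $\|e_t\|\le\epsilon$.

**Assumption 2.** $d_2(\mathbf U_t,\mathbf U_{t+1})\le c$ for all $t$.

**Assumption 3.** $0<\underline\sigma\le\sigma_d(P_{\mathbf U_t}W_t)$ and $\sigma_1(P_{\mathbf U_t}W_t)\le\overline\sigma$ for all $t\ge T-1$.

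Put $\kappa=\overline\sigma/\underline\sigma$. Throughout, we work in the following regime.

**Assumption 4.** $T\ge T_0$, $\kappa\ge\kappa_0$, and $\epsilon\sqrt T/\underline\sigma+cT\kappa\le\eta$. Here $T_0,\kappa_0$ are sufficiently large structural constants, and $\eta>0$ is a sufficiently small one.

An *instance* consists of a system, a trajectory and a noise sequence satisfying Assumptions 1–3. An *estimator* maps the data to $d$-dimensional subspaces $\hat{\mathbf U}_t$. It may know $\Theta$ and all the constants above, and its memory is unrestricted.

**Problem 1.** Determine, up to structural constants, the minimax tube radius

$$r^*=\inf_{\text{estimators}}\ \sup_{\text{instances}}\ \limsup_{t\to\infty}d_2(\hat{\mathbf U}_t,\mathbf U_t).$$

### B. Benchmark: unstructured subspace tracking

At each time, GREAT takes $K\ge1$ geodesic gradient steps on the cost $\mathbf V\mapsto\|P_{\mathbf V}^\perp W_t\|^2$, starting from its previous estimate. The admissible step sizes are $0<\alpha<\underline\sigma^2/(2\overline\sigma^4)$ [1, Algorithm 1].

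The critical points of this cost are the $d$-dimensional invariant subspaces of $W_tW_t^\top$. By (1) and Lemma 4 below, a global minimizer $\mathbf V_t$ satisfies

$$d_2(\mathbf V_t,\mathbf U_t)\lesssim\epsilon\sqrt T/\underline\sigma+cT\kappa.\tag{3}$$

This is the classical bound mentioned in the Introduction.

## IV. Optimal tracking and its limits

We first separate two effects of the drift. We then prove the algebraic inequality behind the fractional exponent, and finally state the main results.

### A. Two scales of drift

Define

$$\epsilon_\tau=\epsilon+c\|u_\tau\|,\qquad\delta_0=\epsilon\sqrt T+c\overline\sigma,\qquad\delta=\epsilon\sqrt T+cT\overline\sigma .$$

Assumption 4 gives $\delta\le\eta\underline\sigma$.

**Lemma 4 (Residual bounds).** *There is a structural constant $C_0$ such that every instance satisfies*

$$\|R_{\tau+1}-R_\tau\|_\infty\le C_0c,\qquad\|\mathcal T(R_\tau)u_\tau\|_\infty\le C_0\epsilon_\tau .\tag{4}$$

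*Moreover, $\|W_t\|\lesssim\overline\sigma$, $\|P^\perp_{\mathbf U_t}W_t\|\lesssim\delta$, and $\sum_{\tau=t-T+1}^t\epsilon_\tau^2\lesssim\delta_0^2$.*

Thus one model fits the whole window with residual $O(\delta)$. If each sample has its own frozen model, the residual is only $O(\delta_0)$.

### B. A root bound for slowly varying annihilators

By Lemma 2, the difference between two single-input models is described by a scalar polynomial. If both models explain the data, this polynomial and its low-degree multiples nearly annihilate a scalar signal. We exploit this by testing the excitation on a *power* of the polynomial.

**Lemma 5 (Root bound).** *Let $X=[x_1\ \cdots\ x_T]\in\mathbb R^{d\times T}$ have rank $d$. Let $G\in\{1,z-1,z+1\}$, and let $b,j\ge1$ be integers with $\deg G+jb<d$. Suppose that $P,P_1,\dots,P_T$ are polynomials of degree at most $b$ with $\|P-P_\tau\|\le D$. Put*

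$$E^2=\sum_{\tau=1}^T\sum_{s=0}^{(j-1)b}\langle z^sGP_\tau,x_\tau\rangle^2 .$$

*Then*

$$\|P\|\lesssim D\left(\frac{\|X\|}{\sigma_d(X)}\right)^{1/j}+\frac{E}{\sigma_d(X)} .$$

*Proof.* We may assume $r:=\|P\|>D$. We have

$$P^j=(P-P_\tau)^j+P_\tau Q_\tau,\qquad Q_\tau=\sum_{a=0}^{j-1}P^a(P-P_\tau)^{j-1-a}.$$

Here $\deg Q_\tau\le(j-1)b$ and $\|Q_\tau\|\lesssim r^{j-1}$. Multiply by $G$, pair with $x_\tau$, and take the Euclidean norm over $\tau$. Since $\|GP^j\|\asymp r^j$, this gives

$$r^j\sigma_d(X)\lesssim\|X^\top(GP^j)\|\lesssim D^j\|X\|+r^{j-1}E .$$

One of the last two terms is therefore $\gtrsim r^j\sigma_d(X)$. Either case proves the claim. ∎

### C. The minimax tube

We call the case in which $m=1$ and $q$ is odd the *odd case*. Since $q=(p+1)\ell$, it requires an even number of outputs and an odd lag. The following set-membership estimator solves one linear feasibility problem per sample.

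> **Algorithm 1.**
> **Input:** $\Theta,\epsilon,c,T$ and the samples $u_t$.
> **For** $t\ge3T$:
> 1. Let $I$ be the $T$ most recent sample times, or the $3T$ most recent in the odd case.
> 2. Find any $\hat R_\tau\in\Theta$, $\tau\in I$, that satisfy the inequalities (4) on $I$ in place of $R_\tau$.
> 3. **Output** $\hat{\mathbf U}_t=\mathbf B(\hat R_t)$.

By Lemma 4, the true parameters are feasible. Define

$$j=\begin{cases}1,&m\ge2,\\[1mm] 1+\left\lfloor\dfrac{L-\ell}{2\lfloor q/2\rfloor}\right\rfloor,&m=1,\end{cases}
\qquad
\varrho_j=\frac{\epsilon\sqrt T}{\underline\sigma}+c\kappa+cT\kappa^{1/j}.\tag{5}$$

**Theorem 1 (Minimax radius).** *Consider the class (2) under Assumptions 1–4.*

1. *We have $r^*\gtrsim\varrho_j$.*
2. *In the odd case, assume additionally that $T\ge\kappa^2$. Then, on every instance, Algorithm 1 satisfies $d_2(\hat{\mathbf U}_t,\mathbf U_t)\lesssim\varrho_j$ for all $t\ge3T$. Hence $r^*\asymp\varrho_j$.*

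*In the odd case with $T<\kappa^2$, the upper bound holds with $j$ replaced by $j_0=1+\lfloor(L-\ell)/q\rfloor$.*

Each lower bound comes from two instances with identical observations at all times, one of them time-invariant. Access to future data would therefore not help. The instances for the drift terms are noise-free.

For $m\ge2$, Theorem 1 shows that the benchmark (3) is optimal, even among estimators that know the ARX structure. For $m=1$, one might hope that GREAT improves on (3) automatically. The next theorem shows that it does not.

**Theorem 2 (Bias of GREAT).** *Let $m=1$ and let Assumption 4 hold. There is a noise-free $T$-periodic instance on which, for every $t\ge T-1$, every $d$-dimensional invariant subspace $\mathbf V$ of $W_tW_t^\top$ satisfies $d_2(\mathbf V,\mathbf U_t)\gtrsim cT\kappa$.*

*On this instance, GREAT with window $T$ satisfies*

$$\liminf_{t\to\infty}d_2(\hat{\mathbf U}_t,\mathbf U_t)\gtrsim cT\kappa$$

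*for every initial estimate, every $K$, and every admissible constant step size.*

Dividing the two bounds gives the following.

**Corollary 1.** *Let $m=1$, $\epsilon=0$ and $c>0$, and let the hypotheses of Theorem 1(2) hold. The worst-case error of GREAT, run as in Theorem 2, exceeds $r^*$ by a factor $\gtrsim\min\{T,\kappa^{1-1/j}\}$. This factor is unbounded when $j\ge2$.*

**Remark 1 (The certificate of GREAT).** In the notation of [1], we have $\gamma_{r_b}(\delta_t)\ge8\alpha r_b\overline\sigma\delta_t$ and $1-\tilde\rho\le4\alpha\underline\sigma^2$. Assumption 4 of [1] then forces $r_b\ge2\kappa\sup_t\delta_t/\underline\sigma$. The ultimate radius in [1, Theorem 1] obeys the same lower bound. On periodic data with $\sigma_1(W_t)=\overline\sigma$, the definition of $\delta_t$ in [1] gives $\sup_t\delta_t\gtrsim cT\overline\sigma$. On such data, the certified radius is therefore at least of order $cT\kappa^2$ whenever the certificate applies.

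**Remark 2 (Scope).** Algorithm 1 needs $\Theta$, $\epsilon$ and $c$, and its linear program has $O(T)$ variables. We make no claim that it competes with GREAT in running time. The constants are not claimed to be uniform in $L$ or near uncontrollable parameters.

## V. Analytical case studies

### A. A delay driven by a chirp

This example gives the intuition for the exponent. The rigorous construction is in the Appendix.

Consider $y_{t+1}=v_t$, for which $q=2$. A sinusoidal trajectory of frequency $\vartheta$ also satisfies

$$y_{t+1}=v_t-r\,(v_{t+1}-2\cos\vartheta\;v_t+y_t)$$

for every $r$. Let $\vartheta$ sweep a band of width $\beta$ once per window. The second system then drifts at a rate of order $r\beta/T$, so $r$ can be as large as $cT/\beta$.

The sweep excites two new directions at each of the scales $1,\beta,\beta^2,\dots$. Filling $d$ dimensions gives $\kappa\asymp\beta^{-\lfloor(d-1)/2\rfloor}=\beta^{-j}$, and hence $r\asymp cT\kappa^{1/j}$. This hierarchy of scales is the one known for Vandermonde matrices with clustered nodes [14].

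With two inputs, one can instead vary slowly the direction in which a broadband input acts. All directions are then excited at scale $\beta$ or above, which gives $j=1$.

### B. The dimensions of the airplane model

The airplane study in [1] has $m=1$, $p=3$, $\ell=1$ and $L=9$. Thus $q=4$ and $j=3$. For these dimensions and $\epsilon=0$, the results compare as follows under Assumption 4.

| Quantity | Worst-case order |
|---|---|
| Radius certified in [1], when it applies | at least $cT\kappa^2$ |
| Error of GREAT | at least $cT\kappa$ |
| Error of the dominant singular subspace | $cT\kappa$ |
| Minimax radius | $c(\kappa+T\kappa^{1/3})$ |
| Minimax radius with a second input | $cT\kappa$ |

These are orders over the model class. They do not predict the errors in the particular simulation of [1].

## VI. Conclusions

For controllable ARX systems with small noise and drift, we determined how far the tube of GREAT can be reduced. With several inputs, the dominant singular subspace is already optimal in order. With one input and sufficiently long trajectories, the drift accumulated over a window needs to be amplified only by a root of the condition number. Minimizing the projection error misses this gain.

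The odd case with $T<\kappa^2$ remains open when $j_0\ne j$. Other open questions are the dependence of the constants on $L$, and whether a recursion as cheap as GREAT can attain (5).

## Appendix

### Proof of Lemma 1

The columns of $\mathcal T(\mathbf R)$ belonging to $y_\ell,\dots,y_L$ form a unit block-triangular matrix. Hence $\mathcal T(\mathbf R)$ has full row rank and a kernel of dimension $d$. By compactness, its singular values are $\asymp1$. This proves the first claims.

For the upper bound on the distance, apply these claims to an orthonormal basis of $\mathbf B(\mathbf R)$. On that space, $\mathcal T(\tilde{\mathbf R})u=(\mathcal T(\tilde{\mathbf R})-\mathcal T(\mathbf R))u$.

For the lower bound, choose a unit vector of free coordinates on which $R^0-\tilde R^0$ takes a value of norm $\gtrsim\|R^0-\tilde R^0\|$. Complete it by forward recursion, with zero later inputs, to a vector $u\in\mathbf B(\mathbf R)$ with $\|u\|\lesssim1$. Then

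$$\|R^0-\tilde R^0\|\lesssim\|\mathcal T(\tilde{\mathbf R})u\|\lesssim d_2(\mathbf B(\mathbf R),\mathbf B(\tilde{\mathbf R})).\qquad∎$$

### Proof of Lemma 2

We have $RM_R=0$. Up to sign, the entries of $M_R$ are the maximal minors of $R$, so they have no common zero. Hence $YM_R=1$ for some polynomial row $Y$.

The rows of $I-M_RY$ annihilate $M_R$, so $I-M_RY=HR$ for a rational matrix $H$. Multiplying on the right by $Z$ shows that $H$ is polynomial. Thus every solution of $Rw=0$ on $t\ge0$ equals $M_R(Yw)$.

The solutions of length $N+1\ge\ell$ extend forward in time and form a space of dimension $N+1+k$. The map $\mathcal M_R^N$ is onto this space, and so it is injective by counting dimensions. Compactness of $\Theta$ gives the bounds in part 1.

If $\Delta M_R=0$, then $\Delta$ annihilates every solution. The free coordinates of a solution are arbitrary, so $\Delta=0$. Since $\dim\mathcal D=(p+1)\ell+1=q+1$, the map in part 2 is bijective. Compactness again gives the bounds. ∎

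### Proof of Lemma 3

Let $R_\star Z=I$. Take a solution $w$ on $t\ge0$ and pad it with zeros at negative times. Then $R_\star w$ is supported in $[-\ell,-1]$. Therefore $w-ZR_\star w$ is a solution on $\mathbb Z$ that agrees with $w$ for $t\ge0$ and vanishes in the far past.

It follows that the realization with state $w_{[t,t+\ell-1]}$ and input $v_{t+\ell}$ is reachable. By pole placement, some state feedback $\Phi$ makes it nilpotent. Let $(\Delta^aw)_t$ be the $a$-th entry of $v_{t+\ell}-\Phi w_{[t,t+\ell-1]}$, and let $w^b$ be the closed-loop response to an impulse in channel $b$.

These responses have finite support. Every solution that vanishes in the far past is a locally finite sum of their shifts. Every element of $\mathbf U_\star$ is a segment of such a solution. This proves part 1.

For part 2, define the operator $(\mathsf Ew)_t=([\Delta_t]w)_t$ on bounded sequences. Its norm is $O(\rho)$. Set $w'=(I+Z\mathsf E)^{-1}w$, using the Neumann series. Then

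$$(R_\star+\mathsf E)w'=R_\star(I+Z\mathsf E)w'=R_\star w=0.$$

The series gives the norm bound and preserves periodicity. ∎

### Proof of Lemma 4

Lemma 1 and Assumption 2 give $\|R_{\tau+1}-R_\tau\|\lesssim c$. The matrix $\mathcal T(R_\tau,\dots,R_{\tau+L-\ell})$ annihilates $u_\tau-e_\tau$ and differs from $\mathcal T(R_\tau)$ by $O(c)$. This proves (4).

Within a window, $d_2(\mathbf U_\tau,\mathbf U_t)\le cT\le1/2$. Hence $\|P^\perp_{\mathbf U_t}u_\tau\|\le2\epsilon+cT\|u_\tau\|$, and

$$\|P^\perp_{\mathbf U_t}W_t\|\le2\epsilon\sqrt T+cT\|W_t\|.$$

Also $\|P_{\mathbf U_t}W_t\|\le\sqrt d\,\overline\sigma$ and $\epsilon\sqrt T\le\overline\sigma$. Together these give $\|W_t\|\lesssim\overline\sigma$, and the remaining claims follow. ∎

### Proof of Theorem 1: upper bounds

**Part I: Any number of inputs.** For $\tau\in I$, the constraints of Algorithm 1 give $\|\mathcal T(\hat R_t)u_\tau\|\lesssim\epsilon_\tau+cT\|u_\tau\|$. Lemmas 1 and 4 yield $\|P^\perp_{\hat{\mathbf U}_t}W_t\|\lesssim\delta$. By (1), $d_2(\hat{\mathbf U}_t,\mathbf U_t)\lesssim\delta/\underline\sigma$. This settles $m\ge2$.

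**Part II: One input.** Put $r=\|\hat R_t-R_t\|$. Lemma 1 gives $d_2(\hat{\mathbf U}_t,\mathbf U_t)\lesssim r+c$, so it suffices to bound $r$. We may assume $r>cT$.

For $\tau\in I$, define $x_\tau\in\mathbb R^d$ by $\mathcal M_{R_\tau}x_\tau=P_{\mathbf B(R_\tau)}u_\tau$. Lemmas 1, 2 and 4 give

$$\|x_\tau\|\lesssim\|u_\tau\|,\qquad\|u_\tau-\mathcal M_{R_\tau}x_\tau\|\lesssim\epsilon_\tau.\tag{6}$$

Let $J\subseteq I$ be any block of $T$ consecutive times, ending at $t'$, and let $X=[x_\tau]_{\tau\in J}$. By (4) and (6),

$$\|W_{t'}-\mathcal M_{R_t}X\|\lesssim\delta\le\eta\underline\sigma.$$

Since $\sigma_d(W_{t'})\ge\underline\sigma$ and $\eta$ is small, we obtain

$$\sigma_d(X)\gtrsim\underline\sigma,\qquad\|X\|\lesssim\overline\sigma.\tag{7}$$

Choose a row of $\hat R_t-R_t$ with largest norm. Let $S_\tau$ be the corresponding entry of $\hat R_\tau M_{R_\tau}=(\hat R_\tau-R_\tau)M_{R_\tau}$. It has degree at most $q$, and

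$$\|S_t\|\asymp r,\qquad\|S_{\tau+1}-S_\tau\|\lesssim c,\qquad\|S_\tau\|\lesssim r.$$

The constraints and (6) give $\|\mathcal T(\hat R_\tau)\mathcal M_{R_\tau}x_\tau\|\lesssim\epsilon_\tau$. Reading off the chosen row at each shift,

$$|\langle z^sS_\tau,x_\tau\rangle|\lesssim\epsilon_\tau,\qquad0\le s\le L-\ell.\tag{8}$$

Apply Lemma 5 with $G=1$, $b=q$, exponent $j_0$, $P=S_t$ and $P_\tau=S_\tau$. The degree condition holds because $(j_0-1)q\le L-\ell=d-1-q$. Here $D\lesssim cT$ and $E\lesssim\delta_0$, so

$$r\lesssim cT\kappa^{1/j_0}+\delta_0/\underline\sigma=\varrho_{j_0}.$$

If $q$ is even, then $j_0=j$ and the proof is complete.

**Part III: The odd case with $T\ge\kappa^2$.** We show that the reversed polynomial $S_\tau^\sharp(z)=z^qS_\tau(1/z)$ is also an approximate annihilator. This lets us split off a fixed linear factor.

First we assemble the vectors $x_\tau$ into one sequence. The last $L$ time samples of $\mathcal M_{R_\tau}x_\tau$ and the first $L$ time samples of $\mathcal M_{R_\tau}x_{\tau+1}$ are both within $O(\epsilon_\tau+\epsilon_{\tau+1})$ of $w_{[\tau+1,\tau+L]}$. Lemma 2 with $N=L-1$ gives

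$$|(x_\tau)_{s+1}-(x_{\tau+1})_s|\lesssim\epsilon_\tau+\epsilon_{\tau+1},\qquad 0\le s\le d-2.$$

Put $\xi_\tau=(x_\tau)_0$ on $I$, and $\xi_\tau=0$ elsewhere. For $0\le s<d$ and $\tau,\tau+s\in I$,

$$(x_\tau)_s=\xi_{\tau+s}+O(\epsilon_\tau+\dots+\epsilon_{\tau+s}).\tag{9}$$

Let $J$ be the middle third of $I$. Choose a cutoff $\chi:\mathbb Z\to[0,1]$ with increments $O(1/T)$. It should equal $1$ within distance $d$ of $J$, and vanish outside $I$ and within distance $d$ of the ends of $I$. Put $\zeta=\chi\xi$, so that $\|\zeta\|\lesssim\overline\sigma$.

Extend $S_\tau$ constantly beyond each end of $I$. Define the operator $\mathsf S$ on $\ell^2(\mathbb Z)$ by $(\mathsf Sf)_\tau=(S_\tau f)_\tau$. By (8) and (9),

$$\|\mathsf S\zeta\|\lesssim\delta_0+r\overline\sigma/T.$$

Write $S_{a,i}$ for the coefficients of $S_a$. The $(a,a')$ entries of $\mathsf S\mathsf S^*$ and $\mathsf S^*\mathsf S$ both equal

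$$\sum_iS_{a,i}S_{a,i+|a-a'|}+O(rc),$$

and both vanish for $|a-a'|>q$. The difference of these operators therefore has norm $O(rc)$. Consequently,

$$\|\mathsf S^*\zeta\|\lesssim\delta_1:=\delta_0+\big(r/T+\sqrt{rc}\big)\overline\sigma.$$

Now $(\mathsf S^*\zeta)_a=\sum_iS_{a-i,i}\zeta_{a-i}$. Take $a=\tau+s+q$ with $\tau\in J$ and $0\le s\le L-\ell$. Freezing the coefficients at $\tau$ and using (9) turns this expression into $\langle z^sS_\tau^\sharp,x_\tau\rangle$. The resulting error has Euclidean norm $O(\delta_0)$ over $J$. Thus

$$\sum_{\tau\in J}\sum_{s=0}^{L-\ell}\langle z^sS^\sharp_\tau,x_\tau\rangle^2\lesssim\delta_1^2.\tag{10}$$

Fix a sign for which $\|S_t\pm S_t^\sharp\|\ge\|S_t\|$. Since $q$ is odd, $S_\tau\pm S_\tau^\sharp$ vanishes at $z=\mp1$ for every $\tau$. Hence

$$S_\tau\pm S_\tau^\sharp=(z\pm1)P_\tau,$$

where $\deg P_\tau\le q-1$, $\|P_t\|\asymp r$ and $\|P_t-P_\tau\|\lesssim cT$.

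Apply Lemma 5 with $G=z\pm1$, $b=q-1$ and $P=P_t$. This is allowed because $(j-1)(q-1)\le L-\ell$. By (7), (8) and (10),

$$r\lesssim\varrho_j+r\kappa/T+\kappa\sqrt{rc}.$$

Since $\kappa/T\le1/\kappa_0$, the middle term can be absorbed into the left side. If the last term dominates, then $r\lesssim c\kappa^2\le cT$. In either case, $r\lesssim\varrho_j$. ∎

### Proof of Theorem 1: lower bound

It suffices to prove the bound for each term of $\varrho_j$ separately. Throughout, $g_t=\sin(2\pi t/T)$. The structural constant $\gamma\in(0,1]$ is sufficiently small, and $C_1\ge1$ is sufficiently large. Both are fixed before $\kappa_0$.

Call a solution of $R_\star w=0$ *exciting* if, for some $a>0$, all its noise-free windows satisfy $\sigma_d(W_t)\ge a$ and $\sigma_1(W_t)\le a\kappa/2$. Rescale such a solution so that $a=2\underline\sigma$. Assumption 3 then holds for any subspaces with $d_2(\mathbf U_t,\mathbf U_\star)\le1/2$, because $\|P_{\mathbf U_t}u\|\ge\|u\|/2$ for $u\in\mathbf U_\star$.

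**Lemma 6 (Shared trajectory).** *Let $w$ be exciting and let $\omega\ge1/(T\kappa)$. Suppose that $\Delta_t\in\mathcal D$ satisfy*

$$\|\Delta_t\|\asymp1,\qquad\|\Delta_{t+1}-\Delta_t\|\lesssim\omega,\qquad(\Delta_tw)_t=0 .$$

*Then $r^*\gtrsim c/\omega$.*

*Proof.* Put $r=\gamma c/\omega\le\gamma\eta$ and $R_t=R_\star+r[\Delta_t]$. For small $\gamma$, these parameters lie in $\Theta$. By Lemma 1, they satisfy Assumption 2 and $r\lesssim d_2(\mathbf U_t,\mathbf U_\star)\le1/2$.

The rescaled trajectory $w$ solves both this system and the constant system $R_\star$. We obtain two noise-free instances with the same data. By the triangle inequality, every estimator has limiting upper error $\gtrsim r$ on one of them. ∎

**Part I: The noise term.** Place shifts of the pulses $w^1,\dots,w^m$ of Lemma 3 cyclically. Use a fixed spacing, large enough that no sample meets two pulses. Every segment of every pulse then occurs $\gtrsim T$ times in each window. Hence $\sigma_d(W_t)\asymp\sigma_1(W_t)\asymp\sqrt T$, and the solution is exciting with $a\asymp\sqrt T$. After rescaling, $\|w\|_\infty\lesssim\underline\sigma/\sqrt T$.

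Let $r=\gamma\epsilon\sqrt T/\underline\sigma$. By Lemma 3, the constant system $R_\star+r[\Delta^1]$ has a solution $w'$ whose samples are within $\epsilon$ of those of $w$. Observe $w$ without noise, and observe $w'$ with noise $w-w'$. These two instances have the same data, and their behaviors are $\gtrsim r$ apart. Hence $r^*\gtrsim\epsilon\sqrt T/\underline\sigma$.

**Part II: The term $cT\kappa$ for $m\ge2$.** Put $\beta=C_1/\kappa\le1$. In the pulse train of Part I, delete the pulses $w^2$. Replace each pulse $w^1$ placed at time $t$ by $w^1+\beta g_tw^2$. Then $\Delta_t=\Delta^2-\beta g_t\Delta^1$ satisfies the conditions of Lemma 6 with $\omega=\beta/T$.

It remains to check excitation. Let $f\in\mathbf U_\star$ be a unit vector, and let $F^b=(\langle f,w^b_{[s,s+L]}\rangle)_{s\in\mathbb Z}$. By Lemma 3, $\sum_b\|F^b\|^2\gtrsim1$.

Each window contains $\gtrsim T$ complete modified pulses with $g_t\ge1/2$, and $\gtrsim T$ with $g_t\le-1/2$. For $g\ge1/2$ and $g'\le-1/2$,

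$$\|F^1+\beta gF^2\|+\|F^1+\beta g'F^2\|\ge\max\{\|F^1\|,\beta\|F^2\|\}.$$

Including the pulses $w^3,\dots,w^m$, we get $\|W_t^\top f\|^2\gtrsim T\beta^2$. Also $\sigma_1(W_t)\lesssim\sqrt T$. So $w$ is exciting for large $C_1$, and Lemma 6 gives $r^*\gtrsim cT\kappa$. This completes the case $m\ge2$.

For the rest of the proof, let $m=1$. We take $w=M_\star\xi$ for a scalar sequence $\xi$. By Lemma 2, the first $d$ singular values of $W_t$ are comparable to those of the matrix $X_t$ with columns $\xi_{[\tau,\tau+d-1]}$, $t-T<\tau\le t$.

Also by Lemma 2, we may specify $\Delta_t$ through the polynomial $S_t=\Delta_tM_\star$ of degree at most $q$. The conditions of Lemma 6 become

$$\|S_t\|\asymp1,\qquad\|S_{t+1}-S_t\|\lesssim\omega,\qquad(S_t\xi)_t=0.\tag{11}$$

**Part III: The term $c\kappa$.** Put $\omega=C_1/\kappa\le1$. Let $\xi_t=1+\omega$ if $d$ divides $t$, and $\xi_t=1$ otherwise. Then $S_t=z-\xi_{t+1}/\xi_t$ satisfies (11).

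Up to order, any $d$ consecutive columns of $X_t$ form the matrix $\mathbf 1\mathbf 1^\top+\omega I$. Thus $\sigma_d(X_t)\gtrsim\omega\sqrt T$ and $\sigma_1(X_t)\lesssim\sqrt T$. So $w$ is exciting, and $r^*\gtrsim c\kappa$.

**Part IV: The term $cT\kappa^{1/j}$.** Let $h=\lfloor q/2\rfloor$, and define

$$\beta=(C_1/\kappa)^{1/j},\qquad\omega=\beta/T,\qquad\phi_t=\beta\sum_{s=0}^{t-1}g_s,\qquad\nu_a=\frac{\pi a}{h+1}.$$

For large $\kappa_0$, we have $\beta\le\pi/(4h+4)$. Also $\omega\ge1/(T\kappa)$.

If $\omega>\gamma\beta^j$, then $T\kappa^{1/j}\asymp1/\omega\lesssim\kappa$, and Part III already proves the claim. We therefore assume $\omega\le\gamma\beta^j$. Set

$$\xi_t=(q-2h)+2\sum_{a=1}^h\cos(\nu_at+\phi_t).$$

Let $\Lambda_t$ consist of the points $e^{\pm\mathrm i(\nu_a+\beta g_t)}$, together with the point $1$ if $q$ is odd. These $q$ points are at mutual distance $\gtrsim1$.

For bounded $s$, we have $\phi_{t+s}=\phi_t+s\beta g_t+O(\omega)$. Hence every polynomial $f$ of bounded degree satisfies

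$$(f\xi)_t=\sum_{\lambda\in\Lambda_t}\alpha_{t,\lambda}f(\lambda)+O(\omega\|f\|),\tag{12}$$

where the numbers $\alpha_{t,\lambda}$ have modulus one and do not depend on $f$. Apply (12) to $z^sf$ for $0\le s<q$, and invert the Vandermonde matrix of $\Lambda_t$. This gives

$$\max_{\lambda\in\Lambda_t}|f(\lambda)|\lesssim\max_{0\le s<q}|(f\xi)_{t+s}|+\omega\|f\|.\tag{13}$$

*An exact annihilator.* Define the real polynomials

$$S_t^0=\prod_{\lambda\in\Lambda_t}(z-\lambda),\qquad H_t=\sum_{s=0}^{q-1}\xi_{t+s}z^s.$$

Then $\|S^0_{t+1}-S^0_t\|\lesssim\omega$, and $(S_t^0\xi)_t=O(\omega)$ by (12). Moreover, $\|H_t\|\gtrsim1$ by (13) with $f=1$. Since $(H_t\xi)_t=\|H_t\|^2$, the monic polynomial

$$S_t=S_t^0-\frac{(S_t^0\xi)_t}{\|H_t\|^2}\,H_t$$

satisfies (11).

*Excitation.* Fix $j+1$ disjoint closed intervals of positive length in $(0,1)$. In any window, even without its last $q$ times, $g_\tau$ visits each interval $\gtrsim T$ times. We can therefore form $\gtrsim T$ disjoint tuples $(\tau_0,\dots,\tau_j)$ of such times, with one time for each interval.

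For each tuple, the set $\bigcup_b\Lambda_{\tau_b}$ has $q+2hj$ points. By (5), $2hj\ge L-\ell+1$, so there are at least $d$ points. Each point has at most $j$ neighbors at distance $\asymp\beta$, and all other points are at distance $\gtrsim1$ from it.

The Lagrange basis polynomials of this set thus have norm $O(\beta^{-j})$. For $\deg f<d$, interpolation and (13) give

$$\beta^j\|f\|\lesssim\max_{0\le b\le j}\ \max_{0\le s<q}|(f\xi)_{\tau_b+s}|+\omega\|f\|.$$

The last term is absorbed because $\omega\le\gamma\beta^j$. Now square and sum over the tuples. Each time index occurs at most $q$ times, so $\sigma_d(X_t)\gtrsim\beta^j\sqrt T$.

Also $\sigma_1(X_t)\lesssim\sqrt T$. The constants in these two estimates do not depend on $C_1$, so $w$ is exciting for large $C_1$. Lemma 6 gives $r^*\gtrsim cT/\beta\asymp cT\kappa^{1/j}$. ∎

### Proof of Theorem 2

We may assume $c>0$. We construct a periodic instance in Part I, exclude nearby invariant subspaces in Part II, and treat GREAT in Part III.

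Let $\mu>0$ be a small structural constant. Until it is fixed at the end of Part II, implied constants do not depend on $\mu$ or $C_1$. Put

$$\beta=\frac{C_1}{\mu\kappa},\qquad\rho=\gamma cT.$$

Choose the constants of Assumption 4 last, so that $\beta$, $1/T$ and $\rho/\beta$ are all at most $\mu^2$.

**Part I: The instance.** Let $\phi_t=\beta\sum_{s=0}^{t-1}g_s$, extended periodically to $\mathbb Z$. Let $\nu=2\pi\lfloor T/4\rfloor/T$ and $\psi_t=\nu t+\phi_t$. Let $\zeta$ be a $T$-periodic sequence of zeros and ones in which successive ones are between $d+2$ and $2d+4$ steps apart. Define the $T$-periodic sequences

$$\xi_t=\cos\psi_t+\mu\beta\zeta_t,\qquad w^\star=M_\star\xi.$$

Let $S=z^2-2z\cos\nu+1$, so that $S(e^{\mathrm i\vartheta})=2e^{\mathrm i\vartheta}(\cos\vartheta-\cos\nu)$. We have $\nu=\pi/2+O(1/T)$. For bounded $s$, we also have $\psi_{t+s}=\psi_t+s(\nu+\beta g_t)+O(\beta/T)$. These facts give

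$$\begin{aligned}\xi_t&=\cos\psi_t+O(\mu),\\ -\xi_{t+1}&=\sin\psi_t+O(\mu),\\ (S\xi)_t&=2\beta\big(g_t\sin\psi_t+O(\mu)\big).\end{aligned}\tag{14}$$

Choose $\Delta\in\mathcal D$ with $\Delta M_\star=-z$, and set $R_t=R_\star-\rho g_t[\Delta]$. For small $\gamma$, these parameters lie in $\Theta$ and satisfy Assumption 2. Moreover, $d_2(\mathbf U_t,\mathbf U_\star)\lesssim\rho$.

By Lemma 3, this system has a $T$-periodic solution $w=w^\star+O(\rho)$. Let $u_t$ and $u_t^\star$ be the samples of $w$ and $w^\star$. Let $b\perp\mathbf U_\star$ be the first row of $\mathcal T(R_\star)$. The system equation and (14) give

$$\langle b,u_t\rangle=\rho g_t(\Delta w)_t=\rho\big(g_t\sin\psi_t+O(\mu)\big).\tag{15}$$

To verify Assumption 3, let $f$ be a unit polynomial of degree less than $d$. Put $S_\tau=z^2-2z\cos(\nu+\beta g_\tau)+1$. At time $\tau$, the filter $S_\tau f$ reduces the cosine to $O(\beta/T)$. Since $S_\tau=S+O(\beta)$,

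$$(S_\tau f\xi)_\tau=\mu\beta\big((Sf\zeta)_\tau+O(\mu)\big).$$

The polynomial $Sf$ has at most $d+2$ coefficients, and one of them has size $\gtrsim1$. By the spacing of $\zeta$, each impulse yields a time $\tau$ at which $(Sf\zeta)_\tau$ equals that coefficient. There are $\gtrsim T$ such times with $\tau,\tau+1,\tau+2$ in a given window.

The left side above is a bounded combination of $(f\xi)_\tau$, $(f\xi)_{\tau+1}$ and $(f\xi)_{\tau+2}$. Hence $\|X_t^\top f\|\gtrsim\mu\beta\sqrt T$.

Passing from $(w^\star,\mathbf U_\star)$ to $(w,\mathbf U_t)$ changes the projected window by $O(\rho\sqrt T)$, and $\rho\le\mu^2\beta$. Therefore

$$\sigma_d(P_{\mathbf U_t}W_t)\gtrsim\mu\beta\sqrt T=C_1\sqrt T/\kappa,\qquad\sigma_1(W_t)\lesssim\sqrt T.$$

By periodicity, $W_tW_t^\top$ does not depend on $t$. For large $C_1$, rescaling $w$ so that $\sigma_1(W_t)=\overline\sigma$ gives Assumption 3. Rescaling does not change invariant subspaces, so we omit it in Part II.

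**Part II: No invariant subspace is close.** Let $\operatorname{avg}$ denote the mean over one period. For $a=0,1,2$, the periodic sequence $g_\tau^ae^{2\mathrm i\psi_\tau}$ changes sign in one step, up to an error $O(\mu)$. Its mean is therefore $O(\mu)$. Also $\operatorname{avg}g=0$ and $\operatorname{avg}g^2=1/2$. It follows that the Gram matrix of the sequences $\cos\psi$, $\sin\psi$ and $g\sin\psi$ under $\operatorname{avg}$ is

$$\operatorname{diag}\big(\tfrac12,\tfrac12,\tfrac14\big)+O(\mu).\tag{16}$$

Suppose, for a contradiction, that $\mathbf V$ is invariant and $\theta:=d_2(\mathbf V,\mathbf U_\star)\le\mu\rho/\beta$. Put $\tilde u_\tau=P_{\mathbf V}^\perp u_\tau$, so that $\|\tilde u_\tau\|\lesssim\theta+\rho\lesssim\mu$.

The vector $u^\star_\tau$ is a combination of two fixed vectors with coefficients $\cos\psi_\tau$ and $\sin\psi_\tau$, plus an element of $\mathbf U_\star$ of norm $O(\beta)$. Since $\theta\beta\le\mu\rho$, there are fixed vectors $a_1,a_2$ with

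$$\tilde u_\tau=a_1\cos\psi_\tau+a_2\sin\psi_\tau+P_{\mathbf V}^\perp(u_\tau-u_\tau^\star)+O(\mu\rho).\tag{17}$$

For $f\in\{1,-z,S\}$, choose a vector $b_f$ of norm $O(1)$ with $\mathcal M_\star^\top b_f=f$. Define

$$\lambda_f(\tau)=\langle b_f,P_{\mathbf V}u_\tau\rangle=(f\xi)_\tau+O(\rho+\|\tilde u_\tau\|).\tag{18}$$

Invariance means $P_{\mathbf V}^\perp W_tW_t^\top P_{\mathbf V}=0$, and so

$$\operatorname{avg}\big(\tilde u_\tau\lambda_f(\tau)\big)=0.\tag{19}$$

First take $f=1$ and $f=-z$. By (14) and (18), the corresponding $\lambda_f$ equal $\cos\psi+O(\mu)$ and $\sin\psi+O(\mu)$. Substituting (17) into (19) and using (16), we get

$$\|a_1\|+\|a_2\|\lesssim\mu(\|a_1\|+\|a_2\|)+\rho.$$

For small $\mu$, it follows that $a_1$, $a_2$ and $\tilde u_\tau$ are all $O(\rho)$.

Next take $f=S$. With this improved bound on $\tilde u_\tau$, (14) and (18) give

$$\lambda_S(\tau)=2\beta\big(g_\tau\sin\psi_\tau+O(\mu)\big).$$

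Since $\|P_{\mathbf V}b\|\lesssim\theta\le\mu$, equations (15) and (17) give

$$\langle b,\tilde u_\tau\rangle=\langle b,a_1\rangle\cos\psi_\tau+\langle b,a_2\rangle\sin\psi_\tau+\rho g_\tau\sin\psi_\tau+O(\mu\rho).$$

Pair (19) with $b$, divide by $2\beta$, and use (16). The result is

$$0=\rho/4+O(\mu\rho),$$

which is impossible for small $\mu$.

Thus every invariant subspace is farther than $\mu\rho/\beta$ from $\mathbf U_\star$. Recall that $d_2(\mathbf U_t,\mathbf U_\star)\lesssim\rho$ and $\beta\le\mu^2$. Fixing $\mu$ small enough, we conclude that

$$d_2(\mathbf V,\mathbf U_t)\ge\frac{\mu\rho}{2\beta}\asymp cT\kappa.$$

**Part III: The iterates of GREAT.** On this instance, GREAT performs gradient descent on one fixed cost $F$, determined by $\Sigma=W_tW_t^\top$. At a subspace $\mathbf V$ with orthonormal basis $V$, the Riemannian Hessian of $F$ is [15, Ch. 9]

$$H\mapsto-2P_{\mathbf V}^\perp\Sigma H+2HV^\top\Sigma V.$$

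Its norm is at most $4\overline\sigma^2$. By Taylor's formula along a geodesic, each step decreases $F$ by at least

$$\alpha(1-2\alpha\overline\sigma^2)\|\operatorname{grad}F\|^2.$$

The coefficient is positive for every admissible $\alpha$, and $F\ge0$. Hence the gradients tend to zero. By compactness of the Grassmannian, the distance from the iterates to the set of invariant subspaces tends to zero. Part II completes the proof. ∎

## References

[1] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "GREAT: Grassmannian recursive algorithm for tracking and online system identification," *IEEE Trans. Autom. Control*, vol. 71, no. 5, pp. 2966–2981, 2026. arXiv:2412.09052.

[2] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

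[4] D. Jin and J. Coulson, "Online subspace learning on flag manifolds for system identification," in *Proc. Learning for Dynamics and Control Conf.*, 2026.

[5] S. Bharadwaj, B. Mishra, C. Mostajeran, A. Padoan, J. Coulson, and R. Banavar, "Min-max Grassmannian optimization for online subspace tracking," arXiv:2604.00825, 2026.

[6] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, 1972.

[7] E. Moulines, P. Priouret, and F. Roueff, "On recursive estimation for time varying autoregressive processes," *Ann. Statist.*, vol. 33, 2005.

[8] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," in *Advances in Neural Information Processing Systems*, 2022.

[9] G. Zames, L. Lin, and L. Y. Wang, "Fast identification n-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, vol. 39, 1994.

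[10] L. Y. Wang, "Persistent identification of time-varying systems," *IEEE Trans. Autom. Control*, vol. 42, no. 1, pp. 66–82, 1997.

[11] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[12] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[13] M. Casini, A. Garulli, and A. Vicino, "A recursive technique for tracking the feasible parameter set in bounded error estimation," *Int. J. Adapt. Control Signal Process.*, 2017.

[14] D. Batenkov, B. Diederichs, G. Goldman, and Y. Yomdin, "The spectral properties of Vandermonde matrices with clustered nodes," *Linear Algebra Appl.*, vol. 609, 2021.

[15] N. Boumal, *An Introduction to Optimization on Smooth Manifolds*. Cambridge Univ. Press, 2023.
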